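# Asymptotically Sharp Guarantees for Basis Pursuit and the q-Ratio CMSV under the r-RIP

Claude

*Autonomous unpublished manuscript*

Weighted $\ell_r-\ell_1$ minimization has been analyzed under two hypotheses: the $r$-restricted isometry property, and positivity of a $q$-ratio constrained minimal singular value (CMSV). We ask how much of the second follows from the first, and whether the first makes a nonconvex decoder necessary. Fix $r,\delta\in(0,1)$, and let an $m\times N$ matrix have $r$-restricted isometry constant at most $\delta$ at order $k$. We prove that, as $k$ and $m/k$ grow, basis pursuit is stable and robust up to sparsity
$$(1-o(1))\Big(\frac{1-\delta}{2\delta}\Big)^{2/r}k\,\Big(\frac km\Big)^{2/r-2}.$$
This level, including its constant, is optimal when $N\ge 2m$ and $m/(k\log(eN/k))\to\infty$. In that regime we also find the optimal levels for the CMSV with $1<q\le\infty$ and for weighted $\ell_p-\ell_1$ minimization with $r<p<1$, provided these levels tend to infinity.

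**Keywords:** compressive sensing, $r$-restricted isometry property, $q$-ratio constrained minimal singular values, basis pursuit, nonconvex sparse recovery

## 1. INTRODUCTION

Compressive sensing seeks to reconstruct a nearly sparse vector $x\in\mathbb R^N$ from $m<N$ measurements $y$ satisfying $\|Ax-y\|_2\le\eta$; see [1] for background. Many decoders have the form
$$\min_{z\in\mathbb R^N}\ \|z\|_p^p-\alpha\|z\|_1^p\quad\text{subject to}\quad\|Az-y\|_2\le\eta, \tag{1}$$
where $0<p\le1$ and $0\le\alpha\le1$. We take $\alpha=0$ whenever $p=1$, which gives basis pursuit. The case $p<1$, $\alpha=0$ is $\ell_p$-minimization, and the weighted difference was introduced by Zhou and Yu [2].

Zhou and Yu gave two separate analyses of (1) with $p=r$. One assumes the $r$-restricted isometry property ($r$-RIP) of Chartrand and Staneva [3], studied further in [4]. The other assumes that a $q$-ratio CMSV [5, 6] is positive. Other conditions for the same decoder appear in [7, 8]. The CMSV hypothesis of [2] already guarantees recovery by basis pursuit [6]. This raises a question about their other hypothesis. *Does the $r$-RIP imply a CMSV condition, and at what sparsity can it still be used with a convex decoder?*

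For $r=1$, the $r$-RIP of order $k$ gives recovery by basis pursuit at sparsity proportional to $k$ [3]. Gaps between recovery conditions and isometry properties with exponents at least one are studied in [9, 10]. The closest work for our purposes is that of Lecué and Mendelson [11]. They guarantee basis pursuit at sparsity of order $kc_0^2/c_1^2$ if $\|Az\|_2\ge c_0\|z\|_2$ on $k$-sparse vectors and the columns have length at most $c_1$. They also show that spiky columns can defeat basis pursuit. For $r<1$, the values of $c_0,c_1$ supplied by the $r$-RIP give only $km^{1-2/r}<1$. We know of no earlier guarantee for basis pursuit or for the CMSV under the $r$-RIP alone with $r<1$.

The answer turns out to depend on the number of rows. Fix $r,\delta\in(0,1)$, and for $r<p\le1$ define $\tau$ and $\kappa_p$ by
$$\tau=\Big(\frac{1-\delta}{2\delta}\Big)^{1/r}k^{1/r-1/2}m^{-1/r},\qquad \kappa_p^{1/p-1/2}=m^{1/p}\tau. \tag{2}$$
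Thus $\kappa_1$ is the level in the abstract, and $\kappa_p/k\to0$ as $m/k\to\infty$. Write $\theta=2-2/q$. The $r$-RIP of order $k$ with constant $\delta$ guarantees the following properties.

| Property at level $s$ | Largest guaranteed $s$, up to a factor $1+o(1)$ |
|---|---|
| Recovery by basis pursuit | $\kappa_1$ |
| Recovery by (1), $r<p<1$, $0\le\alpha\le1$ | $\kappa_p$ |
| Positive CMSV, $1<q<2$ | $\theta^{-2}(1-\theta)^{2-2/\theta}\kappa_1$ |
| Positive CMSV, $2\le q\le\infty$ | $\kappa_1^{1/\theta}$ |

The table assumes that $N\ge2m$, that $m/(k\log(eN/k))\to\infty$, and that the listed level tends to infinity. For example, $r=1/2$ and $\delta=1/3$ give $\kappa_1=k^3/m^2$. By contrast, Theorem 1 of [2] guarantees recovery with $p=r$ at sparsity proportional to $k$, for every $m$. The two guaranteed levels therefore differ by a factor of order $(m/k)^{2/r-2}$.

Section 2 proves the guarantees. Section 3 constructs matrices that match them, and section 4 gives a summary and two open questions.

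## 2. RECOVERY ANALYSIS

Throughout, $2\le k\le m<N$ and $0<\varepsilon<1$. Positive constants $c,C,K$ may change from line to line. They depend only on those of $r,\delta,p,q,\varepsilon$ that occur in the statement concerned.

We write $[N]=\{1,\dots,N\}$ and $\mathbf e_j$ for the coordinate vectors. The vector $z_S$ is obtained from $z$ by setting the entries outside $S$ to zero, and $\sigma_s(x)_p$ is the $\ell_p$ distance from $x$ to the $s$-sparse vectors. We often use the elementary inequality
$$(a^p+b^p)^{1/p}\le Ca+(1+\varepsilon)b\qquad(a,b\ge0,\ 0<p\le1). \tag{3}$$

### 2.1. r-RIP

**Definition 1.** ([3]) *A matrix $A\in\mathbb R^{m\times N}$ has the $r$-RIP of order $k$ with constant $\delta$ if*
$$(1-\delta)\|z\|_2^r\le\|Az\|_r^r\le(1+\delta)\|z\|_2^r \tag{4}$$
*for every $k$-sparse $z$. We denote the set of these matrices by $\mathcal R=\mathcal R(k,m,N)$.*

Split a vector $w$ into blocks $B_1,B_2,\dots$ of $k$ entries, in decreasing order of magnitude. Then $\|w_{B_1}\|_2\le\sqrt k\|w\|_\infty$ and $\|w_{B_{l+1}}\|_2^r\le k^{r/2-1}\|w_{B_l}\|_r^r$. For $A\in\mathcal R$ this gives the standard estimate
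$$\|Aw\|_r^r\le(1+\delta)\big(k^{r/2-1}\|w\|_r^r+k^{r/2}\|w\|_\infty^r\big). \tag{5}$$
This suffices for the correct orders of magnitude. For the exact constants, the coefficient of the first term must be lowered to nearly $2\delta$. The next two lemmas do this, starting with random vectors.

Let $\pi$ be a probability distribution on $[N]$. Take indices $j_1,j_2,\dots$ with law $\pi$, uniform signs $\omega_1,\omega_2,\dots$, and a Poisson variable $\nu$ of mean $\lambda$, all independent. Put
$$X_\lambda=\sum_{l\le\nu}\omega_l\mathbf e_{j_l},\qquad \phi_a(\lambda)=\mathbb E|\langle a,X_\lambda\rangle|^r,\qquad \Phi(\lambda)=\mathbb E\|AX_\lambda\|_r^r.$$
Thus $\Phi$ is the sum of $\phi_a$ over the rows $a$ of $A$. We use the classical identity $|t|^r=\int_0^\infty(1-\cos t\xi)\,\mu(d\xi)$, where $\mu(d\xi)=c_r\xi^{-1-r}d\xi$. Together with the characteristic function of a compound Poisson variable, it gives
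$$\phi_a(\lambda)=\int_0^\infty\big(1-e^{-\lambda\psi(\xi)}\big)\,\mu(d\xi),\qquad \psi(\xi)=\sum_j\pi_j(1-\cos a_j\xi). \tag{6}$$

**Lemma 1.** *For each integer $J\ge2$ there is $k_0=k_0(r,\delta,J)$ such that, if $k\ge k_0$, $A\in\mathcal R$ and $\max_j\pi_j\le1/k$, then*
$$\frac{\Phi(J^2k)}{J^2k}\le(2\delta+3J^{r-2})\,k^{r/2-1}.$$

*Proof.* Since $|\sin Jt|\le J|\sin t|$, we have $\psi(J\xi)\le J^2\psi(\xi)$. A change of variables in (6) gives
$$\frac{\phi_a(\lambda)-J^r\phi_a(\lambda/J^2)}{\lambda}=\int_0^\infty\int_{\psi(J\xi)/J^2}^{\psi(\xi)}e^{-\lambda t}\,dt\,\mu(d\xi).$$
The right side is nonincreasing in $\lambda$. Comparing $\lambda=J^2k$ with $\lambda=k$ and summing over the rows, we obtain
$$J^{-2}\Phi(J^2k)\le(1+J^{r-2})\Phi(k)-J^r\Phi(k/J^2). \tag{7}$$
We estimate the right side as $k\to\infty$ with $J$ fixed. All error terms are uniform in $A$ and $\pi$.

Let $F(n)=\mathbb E\|A\sum_{l\le n}\omega_l\mathbf e_{j_l}\|_r^r$. By (4) and Jensen's inequality, $F(n)\le(1+\delta)n^{r/2}$ for $n\le k$. Since $F$ is subadditive,
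$$F(k+n)\le(1+\delta)\big(k^{r/2}+nk^{r/2-1}+n^{r/2}\big)\qquad(n\ge0).$$
When $\lambda=k$ we have $\mathbb E(\nu-k)_+\le\sqrt k$. Hence $\Phi(k)\le(1+\delta+o(1))k^{r/2}$.

Now let $\lambda=k/J^2$. The coordinates of $X_\lambda$ are independent. The square of the $j$th has mean $\lambda\pi_j$ and variance $\lambda\pi_j+2\lambda^2\pi_j^2$. Consequently $\|X_\lambda\|_2^2/\lambda$ has mean one and variance at most $1/\lambda+2/k$. Also $\mathbb P(\nu>k)\to0$, because $\lambda\le k/4$. The lower bound in (4) therefore gives
$$J^r\Phi(k/J^2)\ge(1-\delta-o(1))k^{r/2}.$$
Substituting both estimates into (7) proves the lemma. ∎

**Lemma 2.** *For every $\varepsilon$ there is $K$ such that, if $k\ge K$ and $A\in\mathcal R$, then every $w\in\mathbb R^N$ satisfies*
$$\|Aw\|_r^r\le(2\delta+\varepsilon)k^{r/2-1}\|w\|_r^r+Kk^{r/2}\|w\|_\infty^r. \tag{8}$$

*Proof.* Normalize $\|w\|_r=1$, and put $\pi_j=|w_j|^r$ and $\pi_*=\max_j\pi_j$. Choose an integer $J\ge2$ and $0<\gamma\le1/2$ with
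$$e^{2\gamma}(2\delta+3J^{r-2})\le2\delta+\varepsilon/2,$$
and set $\lambda=J^2k$. Let $0<c_0\le\gamma/J^2$ be a constant to be chosen last. If $k\pi_*>c_0$, then (8) follows from (5) for large $K$. We may thus assume $k\pi_*\le c_0$. In particular, $\pi_*\le\gamma/\lambda$ and Lemma 1 applies.

Fix a row $a$ and order the indices by decreasing $|a_j|$. Let $I$ be the shortest initial segment with $\pi(I)\ge\gamma/\lambda$, so that $\pi(I)\le2\gamma/\lambda$. Define
$$t=\min_{j\in I}|a_j|,\qquad v=\Big(\sum_{j\notin I}\pi_ja_j^2\Big)^{1/2},\qquad M_a=\sum_{j\notin I}a_jw_j.$$

We first treat the entries in $I$. Formula (6) shows that $\phi_a\ge\phi_{a_I}$. For $j\in I$, the probability that exactly one sampled index lies in $I$, and that it equals $j$, is $\lambda\pi_je^{-\lambda\pi(I)}$. Hence
$$\sum_{j\in I}|a_jw_j|^r=\sum_{j\in I}\pi_j|a_j|^r\le e^{2\gamma}\frac{\phi_a(\lambda)}{\lambda}. \tag{9}$$

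In particular $t^r\le C\phi_a(\lambda)$. We claim that also
$$(\sqrt\lambda\,v)^r\le C\phi_a(\lambda). \tag{10}$$
This is clear if $\sqrt\lambda\,v\le2t$. Otherwise, consider those $\xi$ with $1\le\xi\sqrt\lambda\,v\le2$. They satisfy $|a_j\xi|\le1$ for all $j\notin I$, so $\lambda\psi(\xi)\ge\lambda\xi^2v^2/3\ge1/3$. Their $\mu$-measure is a constant multiple of $(\sqrt\lambda\,v)^r$, and (6) gives (10).

To bound $M_a$ we use Maurey's empirical method (compare [11, Lemma 2.7]). Let
$$Y=\sum_{l=1}^k\frac{w_{j_l}}{\pi_{j_l}}\,\mathbf e_{j_l},\qquad b=\pi_*^{1/r-1}.$$
Each coefficient in this sum has magnitude at most $b$. The variable $\langle a_{I^c},Y\rangle$ has mean $kM_a$ and variance at most $kb^2v^2$. With probability at least $3/4$ it lies within $2\sqrt k\,bv$ of its mean. With probability at least $1-2k\gamma/\lambda\ge3/4$, none of $j_1,\dots,j_k$ lies in $I$, and then it equals $\langle a,Y\rangle$. Both events occur with probability at least $1/2$, so
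$$(k|M_a|)^r\le2\,\mathbb E|\langle a,Y\rangle|^r+(2\sqrt k\,bv)^r. \tag{11}$$

The vector $Y$ is $k$-sparse, and $\mathbb E\|Y\|_2^2\le b^2(k+k^2\pi_*)\le2kb^2$. Sum (11) over the rows and apply (4), (10) and Lemma 1. The result is
$$\sum_a|M_a|^r\le Cb^rk^{-r/2}=C(k\pi_*)^{1-r}k^{r/2-1},$$
with $C$ independent of $c_0$. Adding the sum of (9) over the rows and using Lemma 1 again, we get
$$\|Aw\|_r^r\le\big(2\delta+\varepsilon/2+Cc_0^{1-r}\big)k^{r/2-1}.$$
Since $r<1$, a sufficiently small $c_0$ gives (8). ∎

All our guarantees follow from the next inequality, which does not involve $N$.

**Theorem 1.** *Let $r<p\le1$. There are constants $C,\Gamma$ such that*
$$\|z\|_2\le C\|Az\|_r+\Gamma\,\kappa_p^{1/2-1/p}\|z_{S^c}\|_p \tag{12}$$
*for all $A\in\mathcal R$, $z\in\mathbb R^N$ and $|S|\le k/2$. Moreover, for every $\varepsilon$ there is $K$ such that, when $k\ge K$ and $m\ge Kk$, one may take $\Gamma=1+\varepsilon$, with $C$ depending also on $\varepsilon$.*

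*Proof.* Suppose first that $z$ is $(m+1)$-sparse. Let $T$ consist of $S$ and the indices of the $\lceil k/2\rceil$ largest magnitudes outside $S$. Put $w=z_{T^c}$ and $R=\|z_{S^c}\|_p$. Then $|T|\le k$, the vector $w$ is $m$-sparse, and
$$\|w\|_r\le m^{1/r-1/p}R,\qquad \|w\|_\infty\le(2/k)^{1/p}R,\qquad \|w\|_2\le(2/k)^{1/p-1/2}R.$$
Write $E=\kappa_p^{1/2-1/p}R$. By (2),
$$E^r=\frac{2\delta}{1-\delta}\,k^{r/2-1}m^{1-r/p}R^r.$$
We have $\|z\|_2^r\le\|z_T\|_2^r+\|w\|_2^r$ and $(1-\delta)\|z_T\|_2^r\le\|Az\|_r^r+\|Aw\|_r^r$. For large $k$, Lemma 2 with a parameter $\varepsilon'$ therefore gives
$$\|z\|_2^r\le\frac{\|Az\|_r^r}{1-\delta}+\Big(1+\frac{\varepsilon'}{2\delta}+C_{\varepsilon'}(k/m)^{1-r/p}\Big)E^r.$$
Choose $\varepsilon'$ small and then $m/k$ large. By (3), we obtain (12) with $\Gamma=1+\varepsilon$. Using (5) in place of Lemma 2 gives (12) with some constant $\Gamma$ for all $k\le m$.

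For a general $z$, choose a closed orthant $O$ containing it, and consider the polyhedron $\{z'\in O:Az'=Az\}$. Decomposing $z$ into vertices and extreme rays of this polyhedron gives
$$z=\sum_it_iz^i+\sum_lh^l,\qquad t_i\ge0,\quad\sum_it_i=1.$$
The vertices $z^i\in O$ are $m$-sparse and satisfy $Az^i=Az$. The vectors $h^l\in O\cap\ker A$ are $(m+1)$-sparse, since they are multiples of vertices of $\{h\in O:Ah=0,\ \|h\|_1=1\}$.

For $p\le1$, the function $\|\cdot\|_p$ is superadditive on an orthant. Therefore
$$\sum_it_i\|z^i_{S^c}\|_p+\sum_l\|h^l_{S^c}\|_p\le\|z_{S^c}\|_p.$$
Apply (12) to each $z^i$ and $h^l$ with the same set $S$, and use the triangle inequality in $\ell_2$. This proves (12) for $z$. ∎

**Remarks.** Decomposition into sign-compatible vectors of small support is classical [12]. It lets us compare $\ell_r$ with $\ell_p$ in dimension $m$ instead of $N$.

**Theorem 2.** *Let $r<p\le1$ and let $\alpha$ be as in (1). For every $\varepsilon$ there are $K,C$ with the following property. Suppose $A\in\mathcal R$, $k\ge K$ and $m\ge Kk$. Let $s$ be a positive integer with*
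$$s\le(1-\varepsilon)\kappa_p,$$
*and assume $s\ge K$ if $\alpha>0$. If $\|Ax-y\|_2\le\eta$, then every solution $\hat x$ of (1) satisfies*
$$\|\hat x-x\|_2\le Cm^{1/r-1/2}\eta+Cs^{1/2-1/p}\sigma_s(x)_p. \tag{13}$$
*For $\alpha=0$, the bound (13) also holds for all $k\le m$ and $A\in\mathcal R$, provided $1\le s\le c\kappa_p$.*

*Proof.* Let $S$ index the $s$ largest magnitudes of $x$. Put $h=\hat x-x$, $R=\|h_{S^c}\|_p$ and $\sigma=\sigma_s(x)_p$. Minimality gives $\|\hat x\|_p^p-\|x\|_p^p\le\alpha\|h\|_1^p$. As in [2], the triangle inequality for $\|\cdot\|_p^p$ then yields
$$R^p\le\|h_S\|_p^p+\alpha\|h\|_1^p+2\sigma^p.$$
Separating $S$ and the $s$ largest magnitudes of $h$ outside $S$ shows that $\|h\|_1\le\sqrt{2s}\|h\|_2+s^{1-1/p}R$. With $\beta=\alpha s^{p-1}$, it follows that
$$(1-\beta)R^p\le(1+2\beta)s^{1-p/2}\|h\|_2^p+2\sigma^p.$$

Either $\beta=0$, or $p<1$ and $\beta\le K^{p-1}$. Given $\varepsilon'>0$, a large $K$ and (3) therefore give
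$$R\le(1+\varepsilon')s^{1/p-1/2}\|h\|_2+C\sigma.$$
A large $K$ also ensures $s\le k/2$, so Theorem 1 implies
$$\|h\|_2\le C\|Ah\|_r+(1+\varepsilon')^2(s/\kappa_p)^{1/p-1/2}\|h\|_2+Cs^{1/2-1/p}\sigma.$$
For small $\varepsilon'$ the middle term can be absorbed on the left. Finally, $\|Ah\|_r\le m^{1/r-1/2}\|Ah\|_2\le2m^{1/r-1/2}\eta$.

For the last assertion, use the first part of Theorem 1. Take $c$ small enough that $s\le k/2$ and the same absorption is possible. ∎

### 2.2. q-Ratio CMSV

**Definition 2.** ([5, 6]) *For $1<q\le\infty$ put $\theta=2-2/q$. The $q$-ratio sparsity of $z\ne0$ and the $q$-ratio CMSV of $A$ at level $s\ge1$ are*
$$s_q(z)=\Big(\frac{\|z\|_1}{\|z\|_q}\Big)^{2/\theta},\qquad \rho_{q,s}(A)=\min_{z\ne0,\ s_q(z)\le s}\frac{\|Az\|_2}{\|z\|_q}.$$

The critical level for this quantity is
$$\Lambda_q=\begin{cases}\theta^{-2}(1-\theta)^{2-2/\theta}\,\kappa_1,&1<q<2,\\[2pt] \kappa_1^{1/\theta},&2\le q\le\infty.\end{cases}$$

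**Theorem 3.** *Let $1<q\le\infty$ and put $d=\max\{1/q-1/2,0\}$. For every $\varepsilon$ there are $K,c$ such that, if $A\in\mathcal R$, $k\ge K$, $m\ge Kk$ and $1\le s\le(1-\varepsilon)\Lambda_q$, then*
$$\rho_{q,s}(A)\ge c\,m^{1/2-1/r}\kappa_1^{-d}.$$

*Proof.* Fix $\varepsilon'>0$. We show that, for large $K$, every $z$ satisfies
$$\|z\|_q\le C\kappa_1^d\|Az\|_r+(1+2\varepsilon')\Lambda_q^{-\theta/2}\|z\|_1. \tag{14}$$
For $q\ge2$, this follows from Theorem 1 with $p=1$ and $S=\varnothing$.

For $q<2$, let $S$ index the $\lfloor k/2\rfloor$ largest magnitudes of $z$. Hölder's inequality gives $\|z_S\|_q\le\|z_S\|_1^{1-\theta}\|z_S\|_2^\theta$. The weighted arithmetic–geometric mean inequality and Theorem 1 then give
$$
\begin{aligned}
\Lambda_q^{\theta/2}\|z_S\|_q&\le\Big(\frac{\|z_S\|_1}{1-\theta}\Big)^{1-\theta}\Big(\frac{\sqrt{\kappa_1}\|z_S\|_2}{\theta}\Big)^{\theta}\\
&\le\|z_S\|_1+\sqrt{\kappa_1}\|z_S\|_2\\
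&\le C\sqrt{\kappa_1}\|Az\|_r+(1+\varepsilon')\|z\|_1.
\end{aligned}
$$
Since $\Lambda_q/k\to0$ as $m/k\to\infty$, we also have
$$\|z_{S^c}\|_q\le(2/k)^{\theta/2}\|z\|_1\le\varepsilon'\Lambda_q^{-\theta/2}\|z\|_1.$$
As $d=(1-\theta)/2$, these two bounds prove (14).

If $s_q(z)\le s$, the last term of (14) is at most $(1+2\varepsilon')(1-\varepsilon)^{\theta/2}\|z\|_q$. Choose $\varepsilon'$ small enough to absorb it, and use $\|Az\|_r\le m^{1/r-1/2}\|Az\|_2$. ∎

**Remarks.** By [6, Theorem 1], basis pursuit recovers all $s$-sparse vectors if $\rho_{q,2^{2/\theta}s}(A)>0$. For $1<q<2$, combining this criterion with Theorem 3 gives the asymptotic level
$$2^{-2/\theta}\Lambda_q=\big(2\theta^\theta(1-\theta)^{1-\theta}\big)^{-2/\theta}\kappa_1\le\kappa_1.$$
Equality holds exactly when $\theta=1/2$. Thus $q=4/3$ reaches the full level of Theorem 2, whereas $q=2$ gives one quarter of it.

## 3. EXTREMAL MATRICES

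We add one large entry to many columns of a random matrix. Spikes were used against basis pursuit in [11]. Here their height is essentially the largest that (4) permits. The random rows are also reweighted, by a change of density, so that all measurements of a chosen vector have the same magnitude. Both choices serve to match the constant in (2).

**Lemma 3.** *For every $\varepsilon$ there is $K$ with the following property. Suppose $m\ge Kk\log(eN/k)$, and let $u\in\mathbb R^N$ satisfy $\|u\|_2=1$ and $u_{[m]}=0$. Then there are $A\in\mathcal R$ and a vector $w$ supported on $[m]$ such that*
$$Aw=Au,\qquad\|w\|_2\le(1+\varepsilon)\tau\sqrt m. \tag{15}$$
*If the entries of $u$ sum to zero, the Euclidean lengths of the columns can also be made to agree within a factor $1+\varepsilon$.*

*Proof.* Choose $0<\varepsilon'<1/2$ so small that
$$1+\varepsilon'+(1+\varepsilon/2)^{-r}\frac{2\delta}{1-\delta}\le(1-2\varepsilon')\frac{1+\delta}{1-\delta}. \tag{16}$$

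For $0<\zeta<1$, let $t$ have density proportional to $|t|^re^{-t^2/2}1_{\{|t|\ge\zeta\}}$. Let $g^\perp$ be an independent standard Gaussian vector in $u^\perp$, and set $a=(tu+g^\perp)/|t|$. Then $|\langle a,u\rangle|=1$. If $g$ is standard Gaussian in $\mathbb R^N$ and $\|z\|_2=1$, then
$$\mathbb E|\langle a,z\rangle|^r=\frac{\mathbb E\big[|\langle g,z\rangle|^r1_{\{|\langle g,u\rangle|\ge\zeta\}}\big]}{\mathbb E\big[|\langle g,u\rangle|^r1_{\{|\langle g,u\rangle|\ge\zeta\}}\big]}.$$
By the Cauchy–Schwarz inequality, this tends to one as $\zeta\to0$, uniformly in $z,u,N$. Fix $\zeta$ so that it differs from one by at most $\varepsilon'/3$. Conditioning on $|t|$ also gives
$$\mathbb Ee^{\xi\langle a,z\rangle}\le e^{\xi^2/(2\zeta^2)}\qquad(\xi\in\mathbb R). \tag{17}$$

Let $G$ have $m$ independent rows distributed as $a$, so that $\|Gu\|_2=\sqrt m$. We claim that, with positive probability, both of the following hold:
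$$\|Gz\|_2\le C_0\sqrt m\|z\|_2\quad\text{if $z$ is $k$-sparse or supported on $[m]$}, \tag{18}$$
$$\big|m^{-1}\|Gz\|_r^r-1\big|\le\varepsilon'\quad\text{if $z$ is $k$-sparse and $\|z\|_2=1$}. \tag{19}$$

For unit vectors $v\in\mathbb R^m$ and $z\in\mathbb R^N$, (17) gives $\mathbb P(|\langle v,Gz\rangle|>\xi)\le2e^{-\zeta^2\xi^2/2}$. At most $1+e^m$ coordinate subspaces, each of dimension at most $m$, occur in (18). A union bound over $1/4$-nets proves (18) with probability at least $3/4$, for some $C_0=C_0(\zeta)\ge1$.

Next, $|\langle a,z\rangle|^r\le1+|\langle a,z\rangle|$ is subgaussian. For a fixed unit vector $z$, Hoeffding's inequality gives
$$\mathbb P\big(|m^{-1}\|Gz\|_r^r-1|>2\varepsilon'/3\big)\le2e^{-cm}.$$
Choose $\gamma$ with $(C_0\gamma)^r=\varepsilon'/3$. The $k$-dimensional coordinate spheres have $\gamma$-nets of total size at most $(3eN/(\gamma k))^k$. For large $K$, the deviation is at most $2\varepsilon'/3$ on all these nets with probability at least $3/4$. If $z'$ is a net point within $\gamma$ of $z$ in the same subspace, then (18) gives
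$$\|G(z-z')\|_r^r\le m^{1-r/2}\|G(z-z')\|_2^r\le m\varepsilon'/3.$$
This proves the claim. Fix such a matrix $G$.

Set $H=1/((1+\varepsilon/2)\tau)$ and $B=[\,I_m\ \ 0\,]$. If the entries of $u$ sum to zero, we may instead take each of the last $N-m$ columns of $B$ to be $\mathbf e_1$. In either case $Bu=0$. Moreover, for a $k$-sparse unit vector $z$, the vector $Bz$ is $k$-sparse and $\|Bz\|_r^r\le k^{1-r/2}$. By (2) and (19),
$$\|(G+HB)z\|_r^r\le\Big(1+\varepsilon'+(1+\varepsilon/2)^{-r}\frac{2\delta}{1-\delta}\Big)m.$$
For a lower bound, discard the at most $k$ rows on which $Bz$ is nonzero. By (18) and (19), for large $K$,
$$\|(G+HB)z\|_r^r\ge(1-\varepsilon')m-k^{1-r/2}(C_0\sqrt m)^r\ge(1-2\varepsilon')m.$$
In view of (16), a positive multiple $A$ of $G+HB$ belongs to $\mathcal R$.

Let $G_1$ consist of the first $m$ columns of $G$. Since $\sqrt m/H\le C(k/m)^{1/r-1/2}$, for large $K$ the matrix $G_1+HI_m$ is invertible, and
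$$\|(G_1+HI_m)^{-1}\|_{2\to2}\le(H-C_0\sqrt m)^{-1}\le(1+\varepsilon)\tau. \tag{20}$$
The vector $w=(G_1+HI_m)^{-1}Gu$, extended by zeros, satisfies (15). With the second choice of $B$, every column of $G+HB$ has length between $H-C_0\sqrt m$ and $H+C_0\sqrt m$. This gives the last assertion. ∎

**Theorem 4.** *Let $r<p\le1$, let $\alpha$ be as in (1), and let $1<q\le\infty$. For every $\varepsilon$ there is $K$ such that the following hold whenever $N\ge2m$ and $m\ge Kk\log(eN/k)$.*

*(a) Put $s=\lceil(1+\varepsilon)\kappa_p\rceil$, and assume $\kappa_p\ge K$ if $\alpha>0$. There are $A\in\mathcal R$ and an $s$-sparse $x$ that does not solve (1) for $y=Ax$ and $\eta=0$. If $\kappa_p\ge K$, the columns of $A$ can be taken to have equal Euclidean lengths.*

*(b) If $\kappa_1\ge K$, there is $A\in\mathcal R$ with $\rho_{q,s}(A)=0$ for all $s\ge(1+\varepsilon)\Lambda_q$.*

*Proof.* For $n\le m$, let $u$ have $n$ entries $\pm n^{-1/2}$ outside $[m]$ and no other nonzero entries. Apply Lemma 3 with a small parameter $\varepsilon'$. Hölder's inequality and (2) give
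$$\|w\|_p^p\le(1+\varepsilon')^p\kappa_p^{1-p/2},\qquad\|w\|_1\le(1+\varepsilon')\sqrt{\kappa_1}. \tag{21}$$
All choices of $n$ below are at most $m$ when $K$ is large.

For (a), take $n=s$ and $x=u$. The objective at $u$ equals $(1-\alpha s^{p-1})s^{1-p/2}$, while at the feasible point $w$ it is at most $\|w\|_p^p$. By (21), the latter value is strictly smaller for small $\varepsilon'$ and large $K$.

To obtain equal column lengths, take $n\in\{s-1,s\}$ even and balance the signs of $u$. Apply Lemma 3 with a constant $\delta'$ slightly below $\delta$. There is a diagonal matrix $D$, with diagonal entries in $[1,1+\varepsilon']$, such that $AD$ has columns of equal length. For small $\varepsilon'$ we have $AD\in\mathcal R$. The vectors $D^{-1}u$ and $D^{-1}w$ have the same image under $AD$. The objective is at least $((1+\varepsilon')^{-p}-\alpha n^{p-1})n^{1-p/2}$ at the first, and at most $\|w\|_p^p$ at the second. Since $\delta$ enters $\kappa_p$ only through a continuous factor, the strict inequality persists for $\delta'$ close to $\delta$, small $\varepsilon'$ and large $\kappa_p$.

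For (b), the null vector $h=u-w$ satisfies
$$\frac{\|h\|_1}{\|h\|_q}\le\frac{\sqrt n+(1+\varepsilon')\sqrt{\kappa_1}}{n^{(1-\theta)/2}}.$$
Take $n=1$ if $q\ge2$, and $n=\lceil(1-\theta)^2\theta^{-2}\kappa_1\rceil$ if $q<2$. In both cases the right side is at most $(1+2\varepsilon')\Lambda_q^{\theta/2}$ when $\kappa_1$ is large. Thus $s_q(h)\le(1+\varepsilon)\Lambda_q$ for small $\varepsilon'$. ∎

Theorems 2–4 prove the table in the introduction. They also locate the point at which the convex guarantee disappears entirely.

**Corollary 1.** *There are $c,C$, depending only on $r$ and $\delta$, with the following properties. If $m\le ck^{(2-r)/(2-2r)}$, then noiseless basis pursuit recovers every $1$-sparse vector for every $A\in\mathcal R$. If $m\ge Ck^{(2-r)/(2-2r)}$, it fails on some $1$-sparse vector for some $A\in\mathcal R(k,m,2m)$.*

*Proof.* Recall that $\kappa_1$ is a constant multiple of $k^{2/r-1}m^{2-2/r}$. In the first case, $\kappa_1$ is large enough for the last assertion of Theorem 2 to apply with $s=1$. In the second, a large $C$ ensures both $\kappa_1\le1/2$ and $m\ge Kk\log(2em/k)$. Apply Theorem 4(a) with $p=1$ and $\varepsilon=1/2$. ∎

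**Remarks.** The failure is not confined to one signal. Take $B=[\,I_m\ \ 0\,]$ in Lemma 3 and put $n=\lfloor4C_0^2\kappa_1\rfloor+1$, which is at most $k$ for large $K$. Suppose $x$ has at least $n$ nonzero entries outside $[m]$. Let $v$ carry the signs of $n$ of them and vanish elsewhere. By (18) and (20), some $w$ supported on $[m]$ satisfies $Aw=Av$ and $\|w\|_1\le2C_0\sqrt{\kappa_1n}<n$. For small $t>0$, the vector $x-t(v-w)$ has smaller $\ell_1$ norm than $x$. Hence basis pursuit fails on every such $x$.

In the regime of the table, $\kappa_1$ is also the asymptotically exact level for $\ell_1-\ell_2$ minimization [13], one of the methods compared numerically in [2]. Its error satisfies
$$\|h_{S^c}\|_1\le(\sqrt s+1)\|h\|_2+2\sigma_s(x)_1,$$
so the proof of Theorem 2 applies. In the proof of Theorem 4(a), its objective equals $\sqrt s-1$ at $u$ and is at most $\|w\|_1$ at $w$.

## 4. CONCLUSION

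For $r<1$, the $r$-RIP implies CMSV conditions and convex recovery at levels that decrease with the number of rows. We determined these levels, with their leading constants, in the asymptotic regime stated in the introduction. When $m$ is a large constant multiple of $k\log(eN/k)$, basis pursuit loses only a power of $\log(eN/k)$ against the guarantee for weighted $\ell_r-\ell_1$ minimization. When $m$ is a large multiple of $k^{(2-r)/(2-2r)}$, it can fail on a single nonzero entry.

Two questions remain open. One is the exact constant when $m/k$ stays bounded, where our estimates do not identify it. The other is whether the reweighted algorithm of [2] finds the sparse solution on the matrices of section 3 at sparsities well above $\kappa_1$.
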